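# A LARGER RANK NEED NOT IMPROVE THE ACCURACY OF INCREMENTAL SINGULAR VALUE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental singular value decomposition (SVD) maintains a rank-$r$ model of a changing matrix, and raising $r$ is the usual way to gain accuracy. This paper asks how the singular values computed at different ranks from the same data are related in exact arithmetic. When rows are only removed, these values interlace. When rows are appended, they are essentially unrelated. For a matrix with $d$ columns, positive ordered values can be prescribed for all ranks $1,\dots,d$ at once, provided that the values at ranks below $d$ are strictly smaller than the true ones. If the appended rows are independent and rotation invariant, a larger rank is better in distribution. Nevertheless, on a single stream of independent standard Gaussian rows with $d\ge3$ fixed, every rank $r<d$ is infinitely often the best of the ranks below $d$. Almost surely there are times along which its errors tend to zero while the corresponding errors of all those other ranks have positive limits. The reason is that the computed subspaces converge to limits of which none contains another.

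**Key words.** Singular value decomposition, Online learning, Inverse eigenvalue problem, Interlacing, Random matrices.

**AMS subject classifications.** 15A18, 15A29, 60B20, 65F55, 68W27.

## 1. Introduction

When the rows of a data matrix arrive in a stream, recomputing its SVD after every arrival is usually too expensive. Incremental SVD keeps a model of rank $r$, updates it with each new row, and truncates it back to rank $r$. The method goes back to Bunch and Nielsen [5] and was developed by Zha and Simon [17] and Brand [4]. The rank is its main tuning parameter.

Much is known about the error of a single run. Chahlaoui et al. [7] and Baker et al. [2] analyzed the computed dominant subspaces. Fareed and Singler [12], Zhang [18], and Staykov [16] bounded the error in terms of the truncated quantities. Arora et al. [1] and Desai et al. [8] gave streams on which a run of fixed rank misses a dominant direction.

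Jiang and Chaudhuri [14] accelerated the update by using arrowhead and diagonal-plus-rank-one (DPR1) matrices, and proposed raising the rank to improve the leading singular values. They supported this with experiments on random matrices and with upper bounds on the error, both for appending and for removing rows. Upper bounds do not compare two actual runs, which suggests the following question. *If incremental SVD is run at every rank on the same data, which combinations of outputs can occur?* To our knowledge, this question has not been studied. For a matrix with $d$ columns, we prove the following.

- When rows are appended, the outputs of the ranks $1,\dots,d-1$ can be any ordered positive numbers strictly below the true singular values (Theorem 3.1). In particular, the error of the largest singular value can be any function of the rank $r<d$ with values strictly between zero and that singular value.
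- When rows are only removed, the possible outputs are exactly the interlacing arrays (Proposition 3.3). In this case a larger rank is never worse.
- When the appended rows are independent and rotation invariant, the computed singular values are stochastically increasing in the rank (Theorem 4.1). This gives a rigorous form of the trend reported in [14].
- When the appended rows are independent standard Gaussian vectors and $d\ge3$ is fixed, each rank below $d$ beats all other ranks below $d$ infinitely often, by arbitrarily large factors. The probability of such a reversal does not tend to zero as the stream grows (Theorem 4.5).

Similar effects are known elsewhere. More memory can cause more page faults [3], and a longer restart length can slow down GMRES [10]. Theorem 3.1 is in the spirit of the results that prescribe GMRES convergence curves [13] and Arnoldi Ritz values [9]. Its proof uses the observation, present in [1, 8], that a full model ignores small rows orthogonal to it. The new task is to control all ranks separately with one common stream.

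Section 2 fixes the algorithm and the tools. Section 3 treats arbitrary data, Section 4 treats random data, and Section 5 concludes. Two technical lemmas are proved in the appendices.

Vectors and matrices are written in bold, and $\|\cdot\|$ is the 2-norm. The eigenvalues of a symmetric matrix $\mathbf H$ are $\lambda_1(\mathbf H)\ge\lambda_2(\mathbf H)\ge\cdots$. We write $\lambda_j(\mathbf H|\mathcal V)$ for the eigenvalues of its compression to a subspace $\mathcal V$. Arithmetic is exact throughout.

## 2. Preliminary research

**2.1. The basic incremental SVD algorithm.** Let $\mathbf B=\mathbf U\mathbf\Sigma\mathbf V^\top$ be the current model. To append a row $\mathbf a^\top$, the algorithm forms $\mathbf x=\mathbf V^\top\mathbf a$ and $\rho=\|\mathbf a-\mathbf V\mathbf x\|$. It then computes the SVD of the triangular arrowhead matrix

$$\begin{bmatrix}\mathbf\Sigma&\mathbf 0\\ \mathbf x^\top&\rho\end{bmatrix}$$

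and keeps the $r$ largest singular triplets. The result is a best rank-$r$ approximation of $\mathbf B$ with the new row appended.

Let the rows be $\mathbf a_1,\mathbf a_2,\ldots\in\mathbb R^d$, and put $\mathbf S_t=\sum_{i\le t}\mathbf a_i\mathbf a_i^\top$. Let $T_r$ keep the $r$ largest terms in the spectral decomposition of a positive semidefinite matrix, with ties broken by any fixed measurable rule. The Gram matrix $\mathbf C=\mathbf B^\top\mathbf B$ of the model satisfies

$$\mathbf C^{(r)}_{t_0}=T_r(\mathbf S_{t_0}),\qquad \mathbf C^{(r)}_t=T_r\big(\mathbf C^{(r)}_{t-1}+\mathbf a_t\mathbf a_t^\top\big),\quad t>t_0. \tag{2.1}$$

Here $t_0\ge1$ is the size of the initial batch, which is the same for every rank. We call this process *run $r$*.

To remove a row, the algorithm deletes that row of $\mathbf B$ and refactors the result through a DPR1 matrix [14, Section 2.2]. The rank cannot increase, so nothing is truncated.

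**2.2. Tables of computed singular values.** Let $\sigma_{r,j}$ be the $j$th singular value computed by run $r$. The triangular array $(\sigma_{r,j})_{1\le j\le r\le d}$ is called the *table* of the data. Run $d$ is exact, so the error of run $r$ is

$$\Delta_{r,j}=\sigma_{d,j}-\sigma_{r,j}.$$

In (2.1), the difference $\mathbf S_t-\mathbf C_t^{(r)}$ is a sum of discarded positive semidefinite terms. Hence every table obtained by appending rows satisfies

$$\sigma_{r,1}\ge\cdots\ge\sigma_{r,r}\ge0,\qquad \sigma_{r,j}\le\sigma_{d,j}. \tag{2.2}$$

**2.3. Two known results.** Besides the inequalities of Weyl and Cauchy and standard facts from probability, we use two results.

The first is the converse of Cauchy's interlacing theorem [11]. If $\mathbf M$ is real symmetric of order $r$ and $\mu_j\ge\lambda_j(\mathbf M)\ge\mu_{j+1}$ for $j\le r$, then $\mathbf M$ is the leading block of a real symmetric matrix with eigenvalues $\mu_1,\dots,\mu_{r+1}$.

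The second is the inequality of Carbery and Wright [6, Theorem 8]. There is an absolute constant $c_0$ such that every nonzero polynomial $W$ of degree at most four in independent standard Gaussian variables satisfies

$$\mathbb P(|W|<h)\le c_0\Big(h\big/\sqrt{\mathbb E W^2}\Big)^{1/4},\qquad h>0. \tag{2.3}$$

The inequality passes to nonzero $L^2$ limits of such polynomials.

## 3. Rank and accuracy for arbitrary data

We begin with a small example. Take $d=3$, $t_0=1$, and the rows

$$5\mathbf e_2,\quad 4\mathbf e_1,\quad 6\mathbf e_1,\quad 5\mathbf e_2,\quad\text{followed by } k\ge2\text{ copies of }7\mathbf e_3 .$$

After four rows, run 1 holds the eigenvalue $36$, while run 2 holds $52$ and $50$. Each later row has squared norm $49$, so run 1 accepts these rows and run 2 discards them. Thus $\sigma_{1,1}=7\sqrt k$ is exact, whereas $\sigma_{2,1}=\sqrt{52}$ for every $k$.

From the sixth row on, the residual $\rho$ is $0$ in run 1 and $7$ in run 2. The residuals in the bound of [14, Theorem 4.1] therefore need not decrease with the rank either. They do decrease when the subspaces of the runs are nested, but appending rows does not preserve nesting.

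**3.1. Appending rows to a matrix.** We take $t_0=1$ here and in Section 3.2. A longer initial batch can be filled with zero rows.

**Theorem 3.1.** Let $(\sigma_{r,j})_{1\le j\le r\le d}$ be positive numbers, nonincreasing in $j$, such that $\sigma_{r,j}<\sigma_{d,j}$ whenever $r<d$. Then there is a matrix with $d$ columns whose table, when its rows are appended in order, is $(\sigma_{r,j})$. Each row has one nonzero entry, and no run meets a tie when it discards a nonzero eigenvalue. Consequently, the closure of the set of all tables obtained by appending rows is exactly the set described by (2.2).

*Proof.* Put $c_{r,j}=\sigma_{r,j}^2$. Write $(i,w)$ for the row $\sqrt w\,\mathbf e_i^\top$, and call $w$ its *weight*. With such rows, all Gram matrices stay diagonal. We call their diagonal entries *counters*, and say that a run *holds* the coordinates whose counters are positive.

Suppose that run $r$ holds $r$ coordinates. A row on a held coordinate adds its weight to that counter. A row on another coordinate is rejected if its weight is below the smallest counter, and it replaces the smallest counter if its weight is above it.

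The construction has $d$ phases, and phase $j$ gives coordinate $j$ its final value in every run. Set $u_{j+1}=2d^2u_j$. Choose $u_1>0$ so small that $(2d+3)u_d$ is less than every $c_{r,j}$ and every nonzero difference $|c_{r,j}-c_{r',j}|$. We maintain the following conditions at the start of phase $j$.

(a) Run $r$ holds exactly the coordinates $1,\dots,r$.

(b) Its counter on coordinate $i$ equals $c_{r,i}$ for $i\le\min(r,j-1)$.

(c) If $r<d$, its counters on the coordinates $j,\dots,r$ are distinct.

(d) The total weight appended so far on the coordinates $j,\dots,d$ is less than $u_j$.

To obtain these conditions for $j=1$, append $(1,w_1),\dots,(d,w_d)$, where $w_1>\dots>w_d>0$ and $\sum w_i<u_1$.

Now let $j<d$ and $u=u_j$. Let $\gamma_1>\dots>\gamma_k$ be the distinct values among $c_{j,j},\dots,c_{d-1,j}$. For $j\le r<d$, set $p_r=l+3$, where $c_{r,j}=\gamma_l$. Thus $4\le p_r\le d+2$.

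All rows of phase $j$ will lie on the coordinates $j,\dots,d$ and have weight below $(d+3)u$. Runs $r<j$ therefore reject all of them. In the other runs, the counters in (b) are too large to be replaced.

*First part of the phase.* We make $p_ru$ the smallest counter of run $r$, for all $j\le r<d$ at once. Append the following rows.

1. The row $(d,2u)$.
2. For $i=j+1,\dots,d-1$ in turn: $d+2+i-p_{i-1}$ copies of $(i,u)$, then the row $(i,3u)$, then $p_{i-1}-3$ copies of $(i,u)$.
3. Finally, $p_{d-1}-2$ copies of $(d,u)$.

Fix a run with $j\le r<d$. It has $r-j+1$ places for the coordinates $j,\dots,d$. Call a counter in one of these places *old* if it has received no row in this phase. By (c) and (d), the old counters are distinct and smaller than $u$.

The first row replaces the smallest old counter. When the first row on a coordinate $i\in\{j+1,\dots,r\}$ arrives, only $i-j\le r-j$ places have been renewed, so an old counter remains. The row either adds to an old counter on $i$ or replaces the smallest old counter. The run thus collects all rows of this phase on coordinate $i$, and that counter ends in the interval

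$$\big[(d+2+i)u,\ (d+3+i)u\big). \tag{3.1}$$

After coordinate $r$ has been treated (immediately after step 1 if $r=j$), the places are occupied by $j+1,\dots,r$ and $d$. The smallest counter is $2u$, on coordinate $d$.

If $r<d-1$, the run now rejects the first group of rows $(r+1,u)$. It accepts $(r+1,3u)$ in place of coordinate $d$, and this counter grows to $p_ru$. All later rows in the list have weight at most $3u<p_ru$ and are rejected. If $r=d-1$, step 3 raises the counter on $d$ to $p_ru$.

In both cases, run $r$ now holds $1,\dots,j-1$ and $j+1,\dots,r+1$. Its unique smallest counter is $p_ru$, on coordinate $r+1$.

*Second part of the phase.* Let $\gamma_0$ be $c_{d,j}$ minus the weight already appended on coordinate $j$, and let $\gamma_{k+1}=0$. By (d) and the choice of $u_1$, we have $\gamma_0>\gamma_1$.

Append segments $l=0,\dots,k$ of rows on coordinate $j$, where segment $l$ has total weight $\gamma_l-\gamma_{l+1}$. For $l\ge1$, the first row of segment $l$ has weight $(l+\frac72)u$, which is possible by the choice of $u_1$. All other rows have weight at most $u$.

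A run with $p_r=l+3$ rejects every row before segment $l$, because their weights are at most $(l+\frac52)u$. It accepts the first row of segment $l$ in place of coordinate $r+1$, and it collects all the remaining rows. Its counter on $j$ therefore ends at $\gamma_l=c_{r,j}$. Run $d$ ends at $c_{d,j}$.

This proves (a) and (b) for phase $j+1$. Condition (c) holds because the intervals (3.1) are disjoint. The total weight on the coordinates $j+1,\dots,d$ is less than

$$u+(d-2)(2d+1)u+(d+2)u<2d^2u,$$

which proves (d).

In phase $d$, append rows $(d,w)$ with $w\le u_d$ until the total weight on coordinate $d$ is $c_{d,d}$. Every run $r<d$ rejects them, so all counters have their prescribed values. At every truncation above, the discarded counter was the unique smallest one.

Finally, every array satisfying (2.2) is a limit of arrays satisfying the hypotheses of the theorem. $\square$

The map $T_r$ is continuous where $\lambda_r>\lambda_{r+1}$, and also at matrices of rank at most $r$. Hence all sufficiently small perturbations of the constructed matrix have nearly the same table. The same tables also occur for a moving window, if the window is at least as long as the stream and initially consists of zero rows.

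**3.2. The size of a reversal.** The next result shows how much a larger rank can lose on a stream of given length.

**Proposition 3.2.** Let $1\le r<s<d$ and $n\ge 2s-r+3$. Over all nonzero $n\times d$ matrices whose rows are appended in order,

$$\sqrt{n-2s+r-1}\ \le\ \sup\frac{\sigma_{r,1}}{\sigma_{s,1}}\ \le\ \sqrt{n-s+1}.$$

*Proof.* Run $s$ discards nothing during the first $s$ steps. Each later step discards a term of norm at most $\lambda_1(\mathbf C_t^{(s)})\le\lambda_1(\mathbf C_n^{(s)})$. Therefore $\sigma_{r,1}^2\le\lambda_1(\mathbf S_n)\le(n-s+1)\sigma_{s,1}^2$.

For the lower bound, let $0<\eta<\frac12$. Append $(i,1+\eta)$ for $i=2,\dots,r$, followed by

$$(r+1,\tfrac12),\quad(1,\eta),\quad(1,1),\quad(r+1,\tfrac12+\eta),$$

and then two copies of $(i,\frac{1+\eta}2)$ for each $i=r+2,\dots,s$. After these $2s-r+1$ rows, all $s$ counters of run $s$ equal $1+\eta$, while the smallest counter of run $r$ equals $1$.

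Let all remaining rows be $(s+1,1+\frac\eta2)$. Run $r$ collects them and run $s$ rejects them. Letting $\eta\to0$ gives the bound. $\square$

**3.3. The case of removing rows.** Here the subspaces stay nested, and the answer follows from classical interlacing.

**Proposition 3.3.** Start every run from the corresponding truncation of one SVD of a matrix $\mathbf A$, and remove any set of rows. Then, for $j\le r<d$,

$$\sigma_{r+1,j}\ge\sigma_{r,j}\ge\sigma_{r+1,j+1},\qquad \sigma_{d,j}^2-\sigma_{r,j}^2\le\lambda_{r+1}(\mathbf A^\top\mathbf A). \tag{3.2}$$

Conversely, every nonnegative array satisfying the interlacing inequalities in (3.2) arises in this way for some $\mathbf A$.

*Proof.* Let $\mathbf V$ be the $d\times d$ matrix of right singular vectors of $\mathbf A$, and let $\mathbf P$ project onto its first $r$ columns. If $\mathbf A'$ consists of the remaining rows, the final model of run $r$ is $\mathbf A'\mathbf P$. Thus the $\sigma_{r,j}^2$ are the eigenvalues of the leading $r\times r$ block of $\mathbf M=\mathbf V^\top\mathbf A'^\top\mathbf A'\mathbf V$, and they interlace. The last inequality in (3.2) follows from Weyl's theorem, since

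$$\|\mathbf A'\mathbf A'^\top-\mathbf A'\mathbf P\mathbf A'^\top\|=\|\mathbf A'(\mathbf I-\mathbf P)\|^2\le\|\mathbf A(\mathbf I-\mathbf P)\|^2.$$

Conversely, repeated use of [11] gives a positive semidefinite $\mathbf M$ whose leading blocks have the prescribed eigenvalues $\sigma_{r,j}^2$. Choose a diagonal matrix $\mathbf D\succeq\mathbf M$ with strictly decreasing diagonal. Let $\mathbf A$ consist of the rows of $(\mathbf D-\mathbf M)^{1/2}$ followed by those of $\mathbf M^{1/2}$, and remove the first $d$ rows. Since $\mathbf A^\top\mathbf A=\mathbf D$, we have $\mathbf V=\mathbf I$ up to signs, and the table is the prescribed one. $\square$

The bound in (3.2) does not depend on the number of removed rows. The recursive bound in [14, Theorem 4.4] doubles with each removal.

## 4. Rank and accuracy for random data

The streams in Section 3 were designed to cause reversals, so it is natural to ask whether reversals also occur on random data. In this section, rows are only appended, and $d$ and $t_0$ are fixed. We write $\sigma_{r,j}(t)$ and $\Delta_{r,j}(t)$ for the values after $t$ rows, and $\mathcal F_t$ for the $\sigma$-field generated by those rows.

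**4.1. Accuracy in distribution.** For rotation-invariant rows, a larger rank helps in distribution.

**Theorem 4.1.** Suppose that the rows are independent and that the law of each row is invariant under orthogonal transformations. For $r<d$, the singular value processes of runs $r$ and $r+1$ can be coupled so that $\sigma_{r,j}(t)\le\sigma_{r+1,j}(t)$ for all $j\le r$ and $t\ge t_0$. In particular, if the rows are integrable, then $\mathbb E\Delta_{r,j}(t)$ is nonincreasing in $r$.

*Proof.* Let $\mathbf O_{t-1}$ be an $\mathcal F_{t-1}$-measurable orthogonal matrix that diagonalizes $\mathbf C^{(r)}_{t-1}$, with the eigenvalues in decreasing order. The vector $\mathbf O_{t-1}^\top\mathbf a_t$ is independent of $\mathcal F_{t-1}$ and has the law of $\mathbf a_t$. Hence the eigenvalue process of run $r$ has the same law as the chain

$$\boldsymbol\ell_{t_0}=[\lambda(\mathbf S_{t_0})]_r,\qquad \boldsymbol\ell_t=\big[\lambda\big(\operatorname{diag}(\boldsymbol\ell_{t-1})+\mathbf a_t\mathbf a_t^\top\big)\big]_r. \tag{4.1}$$

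Here $\lambda(\cdot)$ is the ordered vector of eigenvalues, and $[\cdot]_r$ sets all entries after the $r$th to zero.

Drive the chains for $r$ and $r+1$ with the same rows. They are ordered entrywise at time $t_0$, and Weyl's monotonicity theorem preserves this order at every step. $\square$

This coupling rotates the two runs differently, so it does not compare them on the same stream. We make that comparison next.

**4.2. The limit of a single run.** For the rest of Section 4, the rows are independent $N(\mathbf 0,\mathbf I_d)$ vectors. Put

$$\mathbf G_t=\mathbf S_t-t\mathbf I,\qquad \mathbf H_t=\mathbf G_t/\sqrt t .$$

We write $\mathcal O_*(t^\alpha)$ for a quantity that, almost surely on the event under consideration, is $O(t^{\alpha+\epsilon})$ for every $\epsilon>0$. For example, $\mathbf G_t=\mathcal O_*(t^{1/2})$ by the law of the iterated logarithm. The letter $c$ denotes positive constants that do not depend on the times $t$ and $n$.

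**Theorem 4.2.** For each $r<d$, the range of $\mathbf C_t^{(r)}$ converges almost surely to a random $r$-dimensional subspace $\mathcal V_r$, and

$$\Delta_{r,j}(t)=\tfrac12\big[\lambda_j(\mathbf H_t)-\lambda_j(\mathbf H_t|\mathcal V_r)\big]+\mathcal O_*(t^{-1/2}),\qquad j\le r. \tag{4.2}$$

*Proof.* We first show that the retained eigenvalues grow linearly.

**Lemma 4.3.** Almost surely, $\liminf_{t\to\infty}\lambda_r(\mathbf C_t^{(r)})/t\ge1$.

*Proof.* It suffices to consider the chain (4.1). Let $\hat{\mathbf a}_t$ consist of the first $r$ entries of $\mathbf a_t$. Define $\boldsymbol\mu_{t_0}=\mathbf 0\in\mathbb R^r$ and

$$\boldsymbol\mu_t=\lambda\big(\operatorname{diag}(\boldsymbol\mu_{t-1})+\hat{\mathbf a}_t\hat{\mathbf a}_t^\top\big).$$

Cauchy's and Weyl's inequalities give $\ell_{t,j}\ge\mu_{t,j}$ for $j\le r$, by induction on $t$. By the argument for (4.1), the process $\boldsymbol\mu_t$ has the law of the eigenvalue process of $\sum_{t_0<i\le t}\hat{\mathbf a}_i\hat{\mathbf a}_i^\top$. The strong law of large numbers gives $\mu_{t,r}/t\to1$. $\square$

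Fix $m\ge\max(t_0,d,100)$, so that $\log^2t\le t/4$ for $t>m$. Call step $t$ *good* if $\|\mathbf a_t\|\le\log t$ and $\lambda_r(\mathbf C^{(r)}_{t-1})\ge t/2$ for every $r<d$. Let $J_t$ be the indicator that steps $m+1,\dots,t$ are all good, and let $\Omega_m$ be the event that all steps after $m$ are good.

By Lemma 4.3 and the Borel–Cantelli lemma, $\mathbb P(\Omega_m)\to1$ as $m\to\infty$. It is therefore enough to work on $\Omega_m$.

Given $\mathcal F_{t-1}$, the indicator $J_t$ depends only on $\|\mathbf a_t\|$. This gives the following *reflection principle*. If an integrable quantity changes sign when an $\mathcal F_{t-1}$-measurable reflection is applied to $\mathbf a_t$, then its product with $J_t$ is a martingale difference.

Fix $r$ and drop the superscript. Let $\mathbf P_t$ be the orthogonal projector onto the range of $\mathbf C_t$. When $J_t=1$, let $\boldsymbol\kappa_t$ be the vector that Lemma A.1 associates with $\mathbf C_{t-1}$ and $\mathbf a_t$. Otherwise set $\boldsymbol\kappa_t=\mathbf 0$.

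Let $\mathbf X_m$ and $\mathbf Z_m$ be orthonormal bases of the range of $\mathbf C_m$ and of its orthogonal complement. Define

$$\mathbf X_t=\mathbf X_{t-1}+(\mathbf I-\mathbf P_{t-1})\mathbf a_t\boldsymbol\kappa_t^\top\mathbf X_{t-1},\qquad \mathbf Z_t=\mathbf Z_{t-1}-\boldsymbol\kappa_t\mathbf a_t^\top\mathbf Z_{t-1}. \tag{4.3}$$

As long as $J_t=1$, Lemma A.1 shows that these matrices are bases of the range of $\mathbf C_t$ and of its complement.

Each increment in (4.3) is orthogonal to the columns of the previous matrix, and $\|\mathbf a_t\|\|\boldsymbol\kappa_t\|\le4\log^2t/t$. Therefore

$$\mathbf I\preceq\mathbf X_t^\top\mathbf X_t\preceq c\mathbf I,\qquad \mathbf I\preceq\mathbf Z_t^\top\mathbf Z_t\preceq c\mathbf I. \tag{4.4}$$

Both increments change sign under the reflection $2\mathbf P_{t-1}-\mathbf I$. Thus $\mathbf X_t$ and $\mathbf Z_t$ are martingales whose increments are bounded by $c\log^2t/t$. By Lemma B.1, they converge at the rate $\mathcal O_*(t^{-1/2})$. By (4.4), on $\Omega_m$ the projectors also converge, with

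$$\mathbf P_t-\mathbf P_\infty=\mathcal O_*(t^{-1/2}).$$

Let $\mathcal V_r$ be the range of $\mathbf P_\infty$.

On $\Omega_m$, step $i>m$ discards a term $\delta_i\mathbf n_i\mathbf n_i^\top$ with $\|\mathbf n_i\|=1$, $\mathbf P_i\mathbf n_i=\mathbf 0$, and $0\le\delta_i\le\log^2i$. Consequently,

$$\|\mathbf P_t(\mathbf S_t-\mathbf C_t)\mathbf P_t\|\le\|\mathbf S_m\|+\sum_{m<i\le t}\log^2i\,\|\mathbf P_t-\mathbf P_i\|^2=\mathcal O_*(1).$$

Since $\mathbf C_t=\mathbf P_t\mathbf C_t\mathbf P_t$, we obtain

$$\mathbf C_t=t\mathbf P_t+\mathbf P_t\mathbf G_t\mathbf P_t+\mathcal O_*(1). \tag{4.5}$$

The range of $\mathbf P_t$ and $\mathcal V_r$ have orthonormal bases that differ by $\mathcal O_*(t^{-1/2})$. Hence

$$\sigma_{r,j}(t)^2=t+\lambda_j(\mathbf G_t|\mathcal V_r)+\mathcal O_*(1).$$

Also $\sigma_{d,j}(t)^2=t+\lambda_j(\mathbf G_t)$. Taking square roots and subtracting gives (4.2). $\square$

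For later use, we invert (4.5) on the range of $\mathbf P_t$ and apply the last estimate of Lemma A.1. On $\Omega_m$, this gives

$$\boldsymbol\kappa_t=\big(t^{-1}\mathbf P_{t-1}-t^{-2}\mathbf P_{t-1}\mathbf G_{t-1}\mathbf P_{t-1}\big)\mathbf a_t+\mathcal O_*(t^{-2}). \tag{4.6}$$

Whenever $J_t=1$, the remainder has an $\mathcal F_{t-1}$-measurable bound, and this bound is $\mathcal O_*(t^{-2})$ on $\Omega_m$. The reason is that $\mathbf a_t$ enters the estimate only through $\|\mathbf a_t\|\le\log t$.

**4.3. Runs of different ranks.** If the limits $\mathcal V_r$ were nested, the leading term of (4.2) would be monotone in $r$. The initial subspaces are nested, and the first-order term of (4.6) preserves nesting. We show that the second-order term destroys it with probability one.

**Theorem 4.4.** For $1\le r<s<d$, almost surely $\mathcal V_r\not\subseteq\mathcal V_s$.

*Proof.* The strategy is the one used to exclude atoms in the limits of urn processes; see, for example, [15]. Nesting in the limit would force the future noise to cancel a quantity that is already known, and this is unlikely.

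Let $\mathbf P_t,\mathbf X_t,\boldsymbol\kappa_t$ belong to run $r$. For run $s$, let $\mathbf Q_t$ be the projector, $\mathbf Z_t$ the basis of the complement, and $\boldsymbol\chi_t$ the analog of $\boldsymbol\kappa_t$. Put

$$\mathbf Y_t=\mathbf Z_t^\top\mathbf X_t,\qquad \theta_t=\|(\mathbf I-\mathbf Q_t)\mathbf P_t\|.$$

By (4.4), $\theta_t\le\|\mathbf Y_t\|$ when $J_t=1$. It suffices to prove that the event $\mathcal E=\Omega_m\cap\{\mathbf Y_\infty=\mathbf 0\}$ has probability zero. On $\mathcal E$, the convergence rates of $\mathbf X_t$ and $\mathbf Z_t$ give $\theta_t=\mathcal O_*(t^{-1/2})$.

*Step 1: the increments of $\mathbf Y_t$.* In this step, $\mathbf a,\boldsymbol\kappa,\boldsymbol\chi$ are taken at time $t$, and $\mathbf P,\mathbf Q,\mathbf X,\mathbf Z,\mathbf G,\theta$ at time $t-1$. By (4.3), we have $\mathbf Y_t-\mathbf Y_{t-1}=\boldsymbol\xi_t-\boldsymbol\eta_t$, where

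$$\boldsymbol\xi_t=\mathbf Z^\top(\mathbf I-\mathbf P)\mathbf a\,\boldsymbol\kappa^\top\mathbf X-\mathbf Z^\top\mathbf a\,\boldsymbol\chi^\top\mathbf X,\qquad \boldsymbol\eta_t=\mathbf Z^\top\mathbf a\,\big(\boldsymbol\chi^\top(\mathbf I-\mathbf P)\mathbf a\big)\,\boldsymbol\kappa^\top\mathbf X .$$

The two terms of $\boldsymbol\xi_t$ change sign under $2\mathbf P-\mathbf I$ and $2\mathbf Q-\mathbf I$, respectively. Hence $\boldsymbol\xi_t$ is a martingale difference.

The matrices $\mathbf Z^\top\mathbf P$, $\mathbf X-\mathbf Q\mathbf X$, $\mathbf P-\mathbf Q\mathbf P$, and $\mathbf Q(\mathbf I-\mathbf P)(\mathbf I-\mathbf Q)$ all have norm at most $c\theta$. Applying (4.6) to both runs gives

$$(\boldsymbol\kappa-\boldsymbol\chi)^\top\mathbf X=t^{-1}\mathbf a^\top(\mathbf I-\mathbf Q)\mathbf X+t^{-2}\mathbf a^\top(\mathbf Q\mathbf G\mathbf Q-\mathbf P\mathbf G)\mathbf X+\mathcal O_*(t^{-2}).$$

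It follows that

$$\boldsymbol\xi_t=\boldsymbol\zeta_t+\theta\,\mathcal O_*(t^{-1})+\mathcal O_*(t^{-2}),\qquad \boldsymbol\zeta_t=J_t\,t^{-2}\,\mathbf Z^\top\mathbf a\,\mathbf a^\top\mathbf Q(\mathbf I-\mathbf P)\mathbf G\mathbf X. \tag{4.7}$$

Using only the first-order term of (4.6), we also get

$$\boldsymbol\eta_t=J_t\,t^{-2}\,\mathbf Z^\top\mathbf a\,\big(\mathbf a^\top\mathbf Q(\mathbf I-\mathbf P)\mathbf Q\mathbf a\big)\,\mathbf a^\top\mathbf Q\mathbf X+\theta\,\mathcal O_*(t^{-2})+\mathcal O_*(t^{-5/2}). \tag{4.8}$$

Both $\boldsymbol\zeta_t$ and the first term of (4.8) change sign under $2\mathbf Q-\mathbf I$, so they are martingale differences. As in (4.6), all terms have $\mathcal F_{t-1}$-measurable bounds of the indicated orders. Lemma B.1 therefore applies to the martingale differences among them.

*Step 2: a consequence of nesting.* We work on $\mathcal E$. The first term of (4.8) is a martingale difference of size $\mathcal O_*(t^{-2})$, and the remainder is $\mathcal O_*(t^{-5/2})$. Thus $\sum_{t>n}\boldsymbol\eta_t=\mathcal O_*(n^{-3/2})$. Since $\mathbf Y_\infty=\mathbf 0$,

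$$\mathbf Y_n+\sum_{t>n}\boldsymbol\xi_t=\mathcal O_*(n^{-3/2}). \tag{4.9}$$

By (4.7), $\boldsymbol\xi_t=\mathcal O_*(t^{-3/2})$. Lemma B.1 and (4.9) then improve our bound on $\theta_n$ to $\theta_n\le\|\mathbf Y_n\|=\mathcal O_*(n^{-1})$.

Inserting this into (4.7) shows that the martingale differences $\boldsymbol\xi_t-\boldsymbol\zeta_t$ are $\mathcal O_*(t^{-2})$. A further use of Lemma B.1 gives

$$\mathbf Y_n+\sum_{t>n}\boldsymbol\zeta_t=\mathcal O_*(n^{-3/2})\quad\text{on }\mathcal E. \tag{4.10}$$

*Step 3: freezing the coefficients.* Let $y_n$ and $\zeta_t$ be the $(1,1)$ entries of $\mathbf Y_n$ and $\boldsymbol\zeta_t$. Let $\mathbf x_n$ and $\mathbf z_n$ be the first columns of $\mathbf X_n$ and $\mathbf Z_n$. For $t>n>m$, on the event $\{J_n=1\}$, define

$$\zeta_{t,n}=t^{-2}(\mathbf z_n^\top\mathbf a_t)\,\mathbf a_t^\top\mathbf Q_n(\mathbf I-\mathbf P_n)\mathbf G_{t-1}\mathbf x_n,\qquad W_n=y_n+\sum_{t>n}\zeta_{t,n}.$$

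Set $\zeta_{t,n}=0$ when $J_n=0$. Since $\zeta_{t,n}$ changes sign under $2\mathbf Q_n-\mathbf I$, both $\zeta_{t,n}$ and $\zeta_t-J_t\zeta_{t,n}$ are martingale differences in $t$.

On the sets defined by (4.4), the projectors are Lipschitz functions of $\mathbf X$ and $\mathbf Z$. Hence

$$|\zeta_t-J_t\zeta_{t,n}|\le c\,t^{-2}\log^2t\,\|\mathbf G_{t-1}\|\,\omega_{t,n},\qquad \omega_{t,n}=\|\mathbf X_{t-1}-\mathbf X_n\|+\|\mathbf Z_{t-1}-\mathbf Z_n\|.$$

Burkholder's inequality gives $\mathbb E\,\omega_{t,n}^4\le c\,n^{-2}\log^8n$ and $\mathbb E\|\mathbf G_{t-1}\|^4\le ct^2$. By orthogonality and the Cauchy–Schwarz inequality,

$$\mathbb E\Big(\sum_{t>n}(\zeta_t-J_t\zeta_{t,n})\Big)^2\le c\,\frac{\log^4n}{n}\sum_{t>n}\frac{\log^4t}{t^3}\le c\,\frac{\log^8n}{n^3}.$$

All $J_t$ equal one on $\mathcal E$. Together with (4.10), this proves

$$\mathbb P\big(\mathcal E\cap\{|W_n|\ge n^{-5/4}\}\big)\to0. \tag{4.11}$$

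*Step 4: $W_n$ is rarely this small.* Condition on $\mathcal F_n$, and suppose that $J_n=1$. Then $W_n$ is an $L^2$ limit of polynomials of degree at most four in the entries of the future rows.

Since $s>r$, the range of $\mathbf Q_n$ contains a unit vector $\mathbf b$ with $\mathbf P_n\mathbf b=\mathbf 0$. This vector satisfies $\mathbf b^\top\mathbf Q_n(\mathbf I-\mathbf P_n)=\mathbf b^\top$ and $\mathbf b^\top\mathbf x_n=0$. The variables $\mathbf z_n^\top\mathbf a_t$ and $\mathbf Q_n\mathbf a_t$ are conditionally independent, and $\|\mathbf z_n\|\ge1$. Therefore

$$\mathbb E[\zeta_{t,n}^2\mid\mathcal F_{t-1}]=t^{-4}\|\mathbf z_n\|^2\,\|\mathbf Q_n(\mathbf I-\mathbf P_n)\mathbf G_{t-1}\mathbf x_n\|^2\ge t^{-4}(\mathbf b^\top\mathbf G_{t-1}\mathbf x_n)^2 .$$

Moreover,

$$\mathbf b^\top\mathbf G_{t-1}\mathbf x_n=\mathbf b^\top\mathbf G_n\mathbf x_n+\sum_{n<i<t}(\mathbf b^\top\mathbf a_i)(\mathbf a_i^\top\mathbf x_n)$$

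has conditional variance $(t-1-n)\|\mathbf x_n\|^2\ge t-1-n$. It follows that

$$\mathbb E[W_n^2\mid\mathcal F_n]\ge\sum_{t>n}\frac{t-1-n}{t^4}\ge\frac c{n^2}.$$

By (2.3), $\mathbb P(|W_n|<n^{-5/4}\mid\mathcal F_n)\le c\,n^{-1/16}$ on $\{J_n=1\}$. Combining this with (4.11) and letting $n\to\infty$ gives $\mathbb P(\mathcal E)=0$. $\square$

We can now compare all ranks on the same stream. Rank $d$ is excluded because it is exact.

**Theorem 4.5.** Let the rows be independent $N(\mathbf 0,\mathbf I_d)$ vectors, with $d\ge3$ and $t_0$ fixed. Fix $r<d$, and let

$$\mathcal I=\{(s,j):\ 1\le s<d,\ s\ne r,\ 1\le j\le\min(r,s)\}.$$

(i) Almost surely, there is a sequence of times along which $\Delta_{r,j}(t)\to0$ for every $j\le r$, while $\Delta_{s,j}(t)$ converges to a positive limit for every $(s,j)\in\mathcal I$.

(ii) For every $L>0$,

$$\liminf_{t\to\infty}\ \mathbb P\big(\Delta_{s,j}(t)>L\,\Delta_{r,j}(t)\ \text{ for all }(s,j)\in\mathcal I\big)>0 .$$

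*Proof.* Put $f_{s,j}(\mathbf H)=\frac12[\lambda_j(\mathbf H)-\lambda_j(\mathbf H|\mathcal V_s)]$. Almost surely, $\mathcal V_r\cap\mathcal V_s$ is a proper subspace of $\mathcal V_r$ for every $s<d$ with $s\ne r$. This follows from Theorem 4.4 if $s>r$, and from the dimensions if $s<r$.

We can therefore choose an orthonormal basis $\mathbf v_1,\dots,\mathbf v_r$ of $\mathcal V_r$ with no vector in any of these $\mathcal V_s$. Let

$$\mathbf H^*=\sum_{i=1}^r(r+1-i)\,\mathbf v_i\mathbf v_i^\top .$$

Then $f_{r,j}(\mathbf H^*)=0$ for all $j\le r$.

Suppose that $f_{s,j}(\mathbf H^*)=0$ for some $(s,j)\in\mathcal I$. The span of the first $j$ eigenvectors of the compression of $\mathbf H^*$ to $\mathcal V_s$ contains a unit vector $\mathbf v$ orthogonal to $\mathbf v_1,\dots,\mathbf v_{j-1}$. This vector satisfies $\mathbf v^\top\mathbf H^*\mathbf v\ge\lambda_j(\mathbf H^*)$, which forces $\mathbf v=\pm\mathbf v_j$. This contradicts $\mathbf v_j\notin\mathcal V_s$. Hence $f_{s,j}(\mathbf H^*)>0$ for all $(s,j)\in\mathcal I$.

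By the central limit theorem, $\mathbf H_t$ converges in law to a Gaussian symmetric matrix $\mathbf H$ with full support. Thus $\mathbf H_t$ visits any given nonempty open set infinitely often with positive probability. This event is invariant under finite permutations of the rows, so it has probability one by the Hewitt–Savage law.

Applying this to a countable base shows that, almost surely, every symmetric matrix is a subsequential limit of $\mathbf H_t$. A subsequence converging to $\mathbf H^*$, together with (4.2), proves (i).

For (ii), let $k=\lfloor\sqrt t\rfloor$. The matrix $(\mathbf G_t-\mathbf G_k)/\sqrt t$ is independent of $\mathcal F_k$, and its difference from $\mathbf H_t$ tends to zero in probability. The subspaces at time $k$ converge almost surely to $\mathcal V_1,\dots,\mathcal V_{d-1}$.

By (4.2), the errors $\Delta_{s,j}(t)$ therefore converge jointly in law to $f_{s,j}(\mathbf H)$, where $\mathbf H$ is independent of the limiting subspaces. The strict inequalities $f_{s,j}>Lf_{r,j}$ hold in a neighborhood of $\mathbf H^*$, so they hold at $\mathbf H$ with positive probability. The portmanteau theorem gives (ii). $\square$

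**4.4. Summary.** On Gaussian data, each run eventually reports the singular values of the data restricted to its own limiting subspace, up to a vanishing error. A larger subspace captures more on average, but it does not contain the smaller ones. The fluctuations of the data keep changing direction, and they favor each subspace infinitely often. The probability in Theorem 4.5(ii) may be very small when $d$ or $t_0$ is large, so these results are consistent with the decreasing error curves in [14].

## 5. Concluding remarks

This paper describes how the outputs of incremental SVD at different ranks are related. Removing rows forces interlacing. Appending rows, up to closure, forces only that the computed singular values are ordered and do not exceed the true ones. For independent rotation-invariant rows, a larger rank is better in distribution, but on a single standard Gaussian stream every rank below $d$ is infinitely often the best of those ranks. In particular, the run of largest rank need not be the most accurate one. If several append-only runs are available, (2.2) shows that the largest of their estimates of a singular value is the best.

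The following questions are not settled here:

- Which tables with some equalities $\sigma_{r,j}=\sigma_{d,j}$ are attained exactly?
- Is the mean error monotone in the rank for independent, identically distributed rows that are not rotation invariant?
- How does the probability in Theorem 4.5(ii) depend on $d$ and $t_0$?
- Do the results of Section 4 have analogs for a moving window?

## Appendices

**A. The subspace after one arrowhead update.** The following lemma restates the usual eigenvector formula for a rank-one update in terms of subspaces.

**Lemma A.1.** Let $\mathbf C$ be positive semidefinite of rank $r<d$, with range $\mathcal V$, projector $\mathbf P$, and pseudoinverse $\mathbf C^+$. Put $\tau=\lambda_r(\mathbf C)$, and suppose that $\|\mathbf a\|^2\le\tau/2$. Then $T_r(\mathbf C+\mathbf a\mathbf a^\top)$ is unique, and the discarded eigenvalue $\delta$ is at most $\|\mathbf a\|^2$. There is a vector $\boldsymbol\kappa\in\mathcal V$ such that the new range $\mathcal V'$ satisfies

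$$\mathcal V'=\{\mathbf v+(\boldsymbol\kappa^\top\mathbf v)(\mathbf I-\mathbf P)\mathbf a:\ \mathbf v\in\mathcal V\},\qquad \mathcal V'^\perp=\{\mathbf z-(\mathbf a^\top\mathbf z)\boldsymbol\kappa:\ \mathbf z\in\mathcal V^\perp\}.$$

This vector is unchanged when $\mathbf a$ is replaced by $(2\mathbf P-\mathbf I)\mathbf a$, and

$$\|\boldsymbol\kappa\|\le2\|\mathbf a\|/\tau,\qquad\|\boldsymbol\kappa-\mathbf C^+\mathbf a\|\le6\|\mathbf a\|^3/\tau^2 .$$

*Proof.* Let $\mathbf M=\mathbf C+\mathbf a\mathbf a^\top$. Weyl's inequalities give

$$\delta=\lambda_{r+1}(\mathbf M)\le\|\mathbf a\|^2<\tau\le\lambda_r(\mathbf M).$$

Let $\mathbf R$ be the inverse of $\mathbf C-\delta\mathbf I$ on $\mathcal V$, extended by zero on $\mathcal V^\perp$. It is positive semidefinite. Set

$$\boldsymbol\kappa=\frac{\mathbf R\mathbf a}{1+\mathbf a^\top\mathbf R\mathbf a}.$$

If $\mathbf a\in\mathcal V$, then $\mathcal V'=\mathcal V$ and both formulas hold. Otherwise, $\mathbf M-\delta\mathbf I$ maps $\mathcal V+\operatorname{span}(\mathbf a)$ onto $\mathcal V'$. For $\mathbf w\in\mathcal V$, put $\mathbf v=\mathbf w+(\mathbf a^\top\mathbf R\mathbf w)\mathbf P\mathbf a$. The map $\mathbf w\mapsto\mathbf v$ is a bijection of $\mathcal V$, and $\boldsymbol\kappa^\top\mathbf v=\mathbf a^\top\mathbf R\mathbf w$. Therefore

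$$(\mathbf M-\delta\mathbf I)\mathbf R\mathbf w=\mathbf w+(\mathbf a^\top\mathbf R\mathbf w)\mathbf a=\mathbf v+(\boldsymbol\kappa^\top\mathbf v)(\mathbf I-\mathbf P)\mathbf a .$$

Comparing dimensions gives the formula for $\mathcal V'$. The second displayed subspace in the lemma has dimension $d-r$ and is orthogonal to the first, so it equals $\mathcal V'^\perp$.

The reflection $2\mathbf P-\mathbf I$ fixes $\mathbf P\mathbf a$ and preserves the eigenvalues of $\mathbf M$, so it does not change $\boldsymbol\kappa$. Finally, the two estimates follow from

$$\|\mathbf R\|\le\frac2\tau,\qquad\|\mathbf R-\mathbf C^+\|=\frac{\delta}{\tau(\tau-\delta)}\le\frac{2\|\mathbf a\|^2}{\tau^2},\qquad\|\boldsymbol\kappa-\mathbf R\mathbf a\|\le\frac{4\|\mathbf a\|^3}{\tau^2}.\qquad\square$$

**B. Tails of martingale series.** This estimate is standard. We include it because Section 4 applies it on events that depend on the whole stream.

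**Lemma B.1.** Let $\boldsymbol\xi_t$ be martingale differences in a Euclidean space, with $\|\boldsymbol\xi_t\|\le b_t$ for some $\mathcal F_{t-1}$-measurable $b_t$. Let $\alpha<-\frac12$. On any event on which $b_t=\mathcal O_*(t^\alpha)$, the series $\sum\boldsymbol\xi_t$ converges almost surely, and

$$\sum_{t>n}\boldsymbol\xi_t=\mathcal O_*(n^{\alpha+1/2}).$$

*Proof.* Fix $0<\beta<-\alpha-\frac12$. On the given event, $\sum t^{2\beta}b_t^2<\infty$ almost surely. Stop the series $\sum t^\beta\boldsymbol\xi_t$ just before the partial sums of $\sum t^{2\beta}b_t^2$ exceed an integer $N$. The stopped series is an $L^2$-bounded martingale, so it converges.

Letting $N\to\infty$ shows that $\sum t^\beta\boldsymbol\xi_t$ converges almost surely on the event. Summation by parts then gives $\sum_{t>n}\boldsymbol\xi_t=o(n^{-\beta})$. It remains to let $\beta$ increase to $-\alpha-\frac12$ along a sequence. $\square$
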